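# Essential Circulant Graphs and the $p$-adic Value of the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Duan built classical-quantum channels from optimal orthonormal representations of cyclotomic circulant graphs, and introduced the notion of an essential graph. We ask which circulant graphs are essential. Let $G$ be a vertex-transitive graph of prime order $p$ and degree $k$, neither empty nor complete. We show that deleting any one edge or any one vertex changes the Lovász number $\vartheta(G)$, and that a single representation in dimension $p-k$ is a direct summand of every optimal one. Both statements also hold for the non-complete cyclotomic circulants of Lai and Duan, of any order $n$, with dimension $n-k$. For prime order we then prove that $\vartheta(G)$ lies in $\mathbb Q(\cos\frac{2\pi}{p})$ and has $p$-adic valuation exactly $1-k/(p-1)$. Hence $\vartheta(G)$ is irrational, it determines $p$ and $k$, and no code of finite length attains it unless $k=(p-1)/2$. Finally, for the same $G$ we characterize the graphs $H$ with $\alpha(G\boxtimes H)=\vartheta(G)\vartheta(H)$. The complement of $G$ is the only such graph with at most $p$ vertices.

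## I. Introduction

In Shannon's theory of zero-error communication [1], a channel is described by its confusability graph $G$. A code of length $m$ is an independent set in the strong power $G^{\boxtimes m}$, where two distinct words are adjacent if they are equal or adjacent in every position. Lovász [2] bounded the independence number by
$$\alpha(G^{\boxtimes m})\le\vartheta(G)^m,$$
where $\vartheta(G)$ is the least value of an orthonormal representation of $G$. He also proved equality at $m=2$ for self-complementary vertex-transitive graphs, such as the pentagon.

Non-signalling assistance was brought into this subject by Cubitt *et al.* [3]. Duan and Winter [4] allowed quantum non-signalling correlations (QNSCs). They found that $\log\vartheta(G)$ is the least assisted zero-error capacity of a classical-quantum (CQ) channel with graph $G$, and that optimal orthonormal representations (OORs) give channels attaining it. Lai and Duan [5] solved the one-shot problem for an explicit OOR of the circulant graphs defined by equal-sized cyclotomic cosets. To carry their result to other graphs, they considered deletions that leave $\vartheta$ unchanged, and called a graph *essential* when there are none.

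We ask whether their circulant graphs are themselves essential, and which other circulants are. Let $G$ be any vertex-transitive graph of prime order $p$ and degree $k$, with $0<k<p-1$. We prove that deleting an edge raises $\vartheta(G)$ and deleting a vertex lowers it. The reason is that every OOR of $G$, of any rank, contains one fixed representation of dimension $p-k$. The non-complete cyclotomic graphs of [5] behave in the same way, including those of composite order.

For prime order, the sensitivity to edges has an exact arithmetic form. The number $\vartheta(G)$ belongs to the $p$th cyclotomic field, and its $p$-adic valuation is
$$\nu_p(\vartheta(G))=1-\frac{k}{p-1}.\tag{1}$$
So the edge density of $G$ can be read from its Lovász number, which is never rational. We also obtain a converse to Lovász's theorem on self-complementary graphs: for every graph $H$ with at most $p$ vertices,
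$$\alpha(G\boxtimes H)=\vartheta(G)\vartheta(H)\iff H\cong\overline G .$$

Uniqueness of optimal representations has been studied for particular families. Godsil *et al.* [6] gave a criterion based on dual solutions and applied it to Kneser and $q$-Kneser graphs. Bharti *et al.* proved uniqueness, with error bounds, for odd cycles [7] and their complements [8], under the name of self-testing. Deaett and Meyer [9] determined the least rank of a positive semidefinite circulant matrix with a given graph of prime order, a problem that does not involve $\vartheta$.

As for the value of $\vartheta$, formulas are known for edge-transitive circulants [2] and for powers of cycles [10], and its size for random circulants is studied in [11], [12]. We know of no earlier result on its arithmetic nature for arbitrary connection sets. The right side of (1) does appear in the literature. Calderbank *et al.* [13] and Guruswami and Riazanov [14] showed that it bounds the rate of *linear* zero-error codes, and [14] compares this bound with $\vartheta$. By (1), the two bounds are the $p$-adic and the real size of one algebraic number.

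Our tools are Lovász's tensor product argument [2], Chebotarëv's theorem with Tao's uncertainty principle [15], and the reduction modulo $1-e^{2\pi\mathrm i/p}$ used in Frenkel's proof of Chebotarëv's theorem [16].

Sections II and III fix the terminology for graphs and channels. Section IV proves uniqueness and essentiality, and Section V proves (1). Section VI treats codes that attain the Lovász bound, and Section VII lists what remains open.

## II. Orthonormal Representations and Essential Graphs

All Hilbert spaces are finite-dimensional, and $\overline G$ is the complement of $G$. As in [5], we use projectors of arbitrary rank.

**Definition 1.** An *orthonormal representation* of $G$ is a family of orthogonal projectors $\{P_j\}$, indexed by the vertices, with $P_iP_j=0$ whenever $i$ and $j$ are distinct and non-adjacent. Its *value* is
$$\eta(\{P_j\})=\min_\sigma\max_j\frac1{\operatorname{Tr}(P_j\sigma)},$$
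where $\sigma$ ranges over density operators. A minimizing $\sigma$ is a *handle*. The least value is $\vartheta(G)$, and a representation with this value is an OOR.

Zero projectors are allowed, in which case the value is infinite. The minimum is attained with projectors and a handle of rank one, so $\vartheta$ is the function of [2]; see [4], [5]. We use three facts from [2, Theorems 4, 5 and 8].

- **(L1)** $\vartheta(G)$ is the largest sum of the entries of a real positive semidefinite matrix that has trace one and vanishes on the edges of $G$.
- **(L2)** $\vartheta(G)$ is the largest value of $\sum_j\operatorname{Tr}(P_j\sigma)$ over rank-one orthonormal representations of $\overline G$ and pure states $\sigma$.
- **(L3)** If $G$ is vertex-transitive of order $n$, then $\vartheta(G)\vartheta(\overline G)=n$.

Deleting an edge cannot lower $\vartheta$, and deleting a vertex cannot raise it. Since the two operations act in opposite directions, we apply the definition of [5] to each of them separately.

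**Definition 2.** A graph is *essential* if deleting any edge strictly raises its Lovász number and deleting any vertex strictly lowers it.

Equivalently, no proper spanning subgraph and no proper induced subgraph has the same Lovász number. We make no claim about cancellation between the two kinds of deletion.

## III. Optimal Channels under Non-Signalling Assistance

Let $\mathcal N:j\mapsto\rho_j$ be a CQ channel, and let $P_j$ project onto the support of $\rho_j$. We call $\mathcal N$ a *channel for $G$* if $\{P_j\}$ is an orthonormal representation of $G$. Put
$$\mathsf A(\mathcal N)=\max\Big\{\sum_js_j:\ s_j\ge0,\ \sum_js_jP_j\le\mathbb I\Big\}.\tag{2}$$
By [4, Theorem 4], $m$ uses of $\mathcal N$ assisted by a QNSC carry at most $\mathsf A(\mathcal N)^m$ messages without error, and the asymptotic capacity is $C_{0,\mathrm{NS}}(\mathcal N)=\log\mathsf A(\mathcal N)$.

Semidefinite duality gives $\mathsf A(\mathcal N)=\eta(\{P_j\})$. Hence $C_{0,\mathrm{NS}}(\mathcal N)\ge\log\vartheta(G)$, with equality exactly when $\{P_j\}$ is an OOR. In that case we call $\mathcal N$ an *optimal channel* for $G$.

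## IV. Circulant Graphs

We first attach two functions to a circulant graph and give a condition on them that forces uniqueness. We then verify the condition for prime order and for equal-sized cyclotomic cosets.

### A. Optimal Pairs

To include strong products, we work in a group $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_m}$ of order $n$. Let $C=-C\subseteq\Gamma\setminus\{0\}$. In the graph $G=X(\Gamma,C)$, the vertices $i$ and $j$ are adjacent when $j-i\in C$. We write
$$k=|C|,\qquad C_0=C\cup\{0\},\qquad\overline C=\Gamma\setminus C_0,\qquad\vartheta=\vartheta(G).$$
The graph is *circulant* if $\Gamma=\mathbb Z_n$, and *nontrivial* if $0<k<n-1$.

For $\xi\in\Gamma$ let $\chi_\xi(j)=\prod_le^{2\pi\mathrm i\xi_lj_l/n_l}$ and $\hat h(\xi)=\sum_jh(j)\chi_\xi(j)$. Let $\mathcal F(G)$ be the set of real even functions $f$ on $\Gamma$ with
$$f(0)=1,\qquad\operatorname{supp}f\subseteq C_0,\qquad\hat f\ge0.$$
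Averaging (L1) over translations gives the familiar linear program (cf. [17])
$$\vartheta(\overline G)=\max\{\hat f(0):f\in\mathcal F(G)\}.\tag{3}$$

We call $(f,g)\in\mathcal F(G)\times\mathcal F(\overline G)$ an *optimal pair* for $G$ if $\hat f(0)=\vartheta(\overline G)=n/\vartheta$ and $\hat g(0)=\vartheta$. Then $(g,f)$ is an optimal pair for $\overline G$.

For any $f\in\mathcal F(G)$ and $g\in\mathcal F(\overline G)$, the product $fg$ is the indicator $\delta_0$ of $\{0\}$. Parseval's identity gives $\sum_\xi\hat f(\xi)\hat g(\xi)=n$. By (L3), the pair is therefore optimal if and only if
$$\hat f(\xi)\hat g(\xi)=0\quad\text{for all }\xi\ne0.\tag{4}$$

Given an optimal pair, define
$$|u_j\rangle=\sum_\xi\sqrt{\hat f(\xi)/n}\;\overline{\chi_\xi(j)}\,|\xi\rangle,\qquad|v_j\rangle=\sum_\xi\sqrt{\hat g(\xi)/n}\;\overline{\chi_\xi(j)}\,|\xi\rangle.\tag{5}$$
Write $|c\rangle$ and $|d\rangle$ for the basis vector with $\xi=0$ in the first and second space. Then
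$$\langle u_i|u_j\rangle=f(j-i),\quad\langle v_i|v_j\rangle=g(j-i),\quad\langle c|u_j\rangle=\frac1{\sqrt\vartheta},\quad\langle d|v_j\rangle=\sqrt{\frac\vartheta n}.$$
So $\{|u_j\rangle\}$ is an OOR of $G$ with handle $|c\rangle$. It spans a space $\mathcal H_f$ of dimension $|\operatorname{supp}\hat f|$. From (4) and (5) we also get, for every $i$,
$$\sum_{j\in i+C_0}f(j-i)\,|v_j\rangle=\sqrt{n/\vartheta}\,|d\rangle.\tag{6}$$

### B. A Criterion for Uniqueness

**Definition 3.** An optimal pair $(f,g)$ for $G$ is *rigid* if

- **(R1)** the support of $f$ generates $\Gamma$, and
- **(R2)** the only function $h:\Gamma\to\mathbb C$ with $\operatorname{supp}h\subseteq C_0$ and $\hat h=0$ on $\operatorname{supp}\hat g$ is $h=0$.

By (5), condition (R2) says that the vectors $|v_j\rangle$ are linearly independent on each closed neighborhood $i+C_0$. Related conditions on a dual solution are used for real vector configurations in [6] and [18]. The following version applies to projectors of any rank.

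**Theorem 4.** Let $(f,g)$ be a rigid optimal pair for $G$. Let $\{P_j\}$ be an orthonormal representation of $G$ on $\mathcal B$, and let $\sigma$ be a density operator with support $\mathcal K$ such that
$$\sum_j\operatorname{Tr}(P_j\sigma)\ge n/\vartheta.$$
Then for all $i,j\in\Gamma$ and $|\psi\rangle\in\mathcal K$,
$$\operatorname{Tr}(P_j\sigma)=1/\vartheta,\qquad P_iP_j|\psi\rangle=f(j-i)\,P_i|\psi\rangle.\tag{7}$$
Moreover, there is an isometry $W:\mathcal H_f\otimes\mathcal K\to\mathcal B$ with
$$W|c\rangle|\psi\rangle=|\psi\rangle,\qquad P_jW=W\big(|u_j\rangle\langle u_j|\otimes\mathbb I\big).$$

*Proof.* For $i\ne j$, either $P_iP_j=0$ or $\langle v_i|v_j\rangle=0$. Hence $\Pi=\sum_jP_j\otimes|v_j\rangle\langle v_j|$ is a projector. By hypothesis,
$$\operatorname{Tr}\big(\Pi\,(\sigma\otimes|d\rangle\langle d|)\big)=\frac\vartheta n\sum_j\operatorname{Tr}(P_j\sigma)\ge1.$$
So $\Pi$ fixes $|\psi\rangle|d\rangle$ for every $|\psi\rangle\in\mathcal K$, which means
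$$\sum_jP_j|\psi\rangle\otimes|v_j\rangle=\sqrt{n/\vartheta}\;|\psi\rangle\otimes|d\rangle.\tag{8}$$
Apply $P_i\otimes\mathbb I$ to (8) and substitute (6) on the right. This gives
$$\sum_{j\in i+C_0}\big(P_iP_j|\psi\rangle-f(j-i)P_i|\psi\rangle\big)\otimes|v_j\rangle=0.$$
By (R2) each bracket vanishes. This is the second identity in (7) for $j\in i+C_0$. For other $j$ both of its sides are zero.

Let $E$ project onto $\mathcal K$ and put $M_j=EP_jE$. We have just shown that $EP_iP_jE=f(j-i)M_i$. Taking adjoints and exchanging $i$ with $j$ gives $EP_iP_jE=f(j-i)M_j$. So $M_i=M_j$ whenever $f(j-i)\ne0$, and by (R1) all the $M_j$ agree. Applying $\mathbb I\otimes\langle d|$ to (8) gives
$$\sum_jP_j|\psi\rangle=(n/\vartheta)\,|\psi\rangle.\tag{9}$$
Therefore $M_j=E/\vartheta$, which proves the first identity in (7).

We now have $\vartheta\,\langle\psi'|P_iP_j|\psi\rangle=\langle u_i|u_j\rangle\langle\psi'|\psi\rangle$ for $|\psi\rangle,|\psi'\rangle\in\mathcal K$. So
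$$W|u_j\rangle|\psi\rangle=\sqrt\vartheta\,P_j|\psi\rangle$$
defines an isometry. The relation between $P_j$ and $W$ follows from (7). Since $\sum_j|u_j\rangle=(n/\sqrt\vartheta)|c\rangle$, equation (9) gives $W|c\rangle|\psi\rangle=|\psi\rangle$. ∎

**Corollary 5.** Let $(f,g)$ be an optimal pair for $G$.

1. If $(f,g)$ is rigid, then $f$ is the only maximizer in (3). Up to unitary equivalence, the OORs of $G$ are exactly the families $\{|u_j\rangle\langle u_j|\oplus P_j'\}$, where $\{P'_j\}$ is any orthonormal representation of $G$, possibly on the zero space.
2. If in addition $f$ has no zero in $C$, then deleting any edge raises $\vartheta$.
3. If $(g,f)$ is rigid for $\overline G$, then deleting any vertex lowers $\vartheta$.

*Proof.* 1) An OOR and its handle satisfy the hypothesis of Theorem 4. For a unit vector $|\psi\rangle\in\mathcal K$, the subspace $W(\mathcal H_f\otimes|\psi\rangle)$ is invariant under all $P_j$, and so is its orthogonal complement. This gives the direct sum. Conversely, the state $|c\rangle$ shows that every such sum is optimal. Applying (7) to the representation (5) built from another maximizer $f'$ gives $f'=f$.

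2) Suppose deleting the edge $ij$ leaves $\vartheta$ unchanged. An OOR of the smaller graph is then an OOR of $G$ with $P_iP_j=0$. But (7) gives $\operatorname{Tr}(P_iP_j\sigma)=f(j-i)/\vartheta\ne0$.

3) Suppose deleting the vertex $a$ leaves $\vartheta$ unchanged. Apply (L2) to $G-a$ and set $P_a=0$. This is an orthonormal representation of $\overline G$ with $\sum_j\operatorname{Tr}(P_j\sigma)=\vartheta=n/\vartheta(\overline G)$. Theorem 4 for $\overline G$ gives $\operatorname{Tr}(P_a\sigma)>0$, a contradiction. ∎

For a rigid pair we call $\{|u_j\rangle\}$ the *canonical representation* of $G$. One Fourier minor suffices to check (R2) for a graph and its complement together.

**Lemma 6.** Let $(f,g)$ be an optimal pair, and let $Z$ be the zero set of $\hat f$. Suppose that $|Z|=k$, that $\operatorname{supp}\hat g=Z\cup\{0\}$, and that the matrix $[\chi_z(s)]_{z\in Z,\,s\in C}$ is invertible. Then (R2) holds for $(f,g)$ and for $(g,f)$.

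*Proof.* Let $h$ be supported on $C_0$, with $\hat h=0$ on $\operatorname{supp}\hat g$. Then
$$h(0)=\sum_jh(j)g(j)=\frac1n\sum_\xi\hat h(\xi)\hat g(\xi)=0.$$
So $h$ is supported on $C$ and $\hat h$ vanishes on $Z$. Invertibility gives $h=0$.

Next let $h$ vanish on $C$, with $\hat h=0$ on $\operatorname{supp}\hat f$. Then $h=\frac1n\sum_{z\in Z}\hat h(z)\overline{\chi_z}$. Restricting this to $C$, invertibility gives $\hat h=0$. ∎

### C. Graphs of Prime Order

A transitive permutation group of prime degree $p$ contains a $p$-cycle. So the vertex-transitive graphs of order $p$ are exactly the circulants $X(\mathbb Z_p,C)$.

Put $\zeta=e^{2\pi\mathrm i/p}$. Chebotarëv's theorem states that every square submatrix of $[\zeta^{j\xi}]_{j,\xi\in\mathbb Z_p}$ is invertible. In Tao's formulation [15], every nonzero $h:\mathbb Z_p\to\mathbb C$ satisfies
$$|\operatorname{supp}h|+|\operatorname{supp}\hat h|\ge p+1.\tag{10}$$

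**Theorem 7.** Let $G$ be a nontrivial circulant graph of prime order $p$ and degree $k$. Then $G$ has exactly one optimal pair $(f,g)$, and both $(f,g)$ and $(g,f)$ are rigid. The support of $f$ is $C_0$, and $\hat f$ has exactly $k$ zeros. In particular, $G$ is essential and its canonical representation has dimension $p-k$.

*Proof.* Take any optimal pair. The supports of $f$ and $g$ meet only at $0$. By (4), the same holds for $\hat f$ and $\hat g$. Thus
$$|\operatorname{supp}f|+|\operatorname{supp}g|\le p+1,\qquad|\operatorname{supp}\hat f|+|\operatorname{supp}\hat g|\le p+1.$$
By (10), applied to $f$ and to $g$, the four sizes add up to at least $2(p+1)$. So equality holds in both displayed inequalities and in both uses of (10).

It follows that $\operatorname{supp}f=C_0$ and $|\operatorname{supp}\hat f|=p-k$. It also follows that $\operatorname{supp}\hat g=Z\cup\{0\}$, where $Z$ is the zero set of $\hat f$. Chebotarëv's theorem and Lemma 6 give (R2) for both pairs. Condition (R1) holds for both because every nonzero element generates $\mathbb Z_p$. Corollary 5, for $G$ and $\overline G$, gives the remaining statements. ∎

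### D. Graphs Defined by Equal-Sized Cyclotomic Cosets

For composite $n$ the bound (10) fails, and so does Theorem 7. For example, a disjoint union of equal cliques of size at least two is a circulant that is not essential. For the graphs of [5], the one minor that we need can be treated directly.

**Theorem 8.** Let $C=\langle q\rangle\subseteq\mathbb Z_n^\times$ contain $-1$, and let $k=|C|<n-1$. Suppose that every cyclotomic coset $\xi C$ with $\xi\ne0$ has $k$ elements. Then $G=X(\mathbb Z_n,C)$ has an optimal pair with $\operatorname{supp}f=C_0$ such that $(f,g)$ and $(g,f)$ are rigid. In particular, $G$ is essential. Its canonical representation has dimension $n-k$.

*Proof.* Every additive subgroup of $\mathbb Z_n$ is a union of cyclotomic cosets, so every divisor of $n$ is congruent to $1$ modulo $k$. Hence $1,\dots,k$ are all prime to $n$. Let $\zeta=e^{2\pi\mathrm i/n}$. For $1\le r\le k$, there is then an automorphism $\tau_r$ of $\mathbb Q(e^{2\pi\mathrm i/(nk)})$ that sends $\zeta$ to $\zeta^r$ and fixes the $k$th roots of unity.

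The eigenvalues of $G$ are $\lambda_\xi=\sum_{s\in C}\zeta^{\xi s}$. Let $\lambda=\lambda_\beta<0$ be the least one. We have $\beta\neq0$, but we do not assume that $\beta$ is a unit. Following [5], put
$$f=\delta_0-\frac{\mathbf 1_C}{\lambda},\qquad g(j)=\frac{\lambda_{j\beta}-\lambda}{k-\lambda}.$$
Then $g(0)=1$, $g$ vanishes on $C$, and
$$\hat f(\xi)=1-\frac{\lambda_\xi}\lambda,\qquad\hat g=\frac n{k-\lambda}\big(\mathbf 1_{\beta C}-\lambda\delta_0\big).$$
Both transforms are nonnegative and (4) holds, so the pair is optimal.

Suppose $\lambda_\xi=\lambda_\beta$. Applying $\tau_1,\dots,\tau_k$ shows that the multisets $\{\zeta^{\xi s}\}_{s\in C}$ and $\{\zeta^{\beta s}\}_{s\in C}$ have the same first $k$ power sums. By Newton's identities they coincide. Hence the zero set of $\hat f$ is exactly $Z=\beta C$, which has $k$ elements.

The minor in Lemma 6 is $[\zeta^{\beta ss'}]_{s,s'\in C}$. It maps each character $\omega$ of the group $C$ to $S(\omega)\,\overline\omega$, where
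$$S(\omega)=\sum_{s\in C}\omega(s)\zeta^{\beta s}.$$
If $S(\omega)=0$, then applying $\tau_r$ gives $\sum_s\omega(s)(\zeta^{\beta s})^r=0$ for $r=1,\dots,k$. This is impossible, because the $k$ numbers $\zeta^{\beta s}$ are distinct and nonzero, so their Vandermonde matrix is invertible. Thus the minor is invertible, and (R2) holds for both pairs.

It remains to check (R1). It holds for $f$ because $1\in C$. Let $b$ be the additive order of $\beta$, so that $b>1$ and $b\equiv1\pmod k$. If $b=k+1$, then $\lambda$ is the sum of all $b$th roots of unity other than $1$, so $\lambda=-1$ and $f(1)=1$. All the vectors $|u_j\rangle$ would then coincide, and $G$ would be complete. Hence $b\ge2k+1$.

Now $g(j)=0$ exactly when $j\beta\in\beta C$, which happens for a fraction $k/b<1/2$ of all $j$. So $\operatorname{supp}g$ lies in no proper subgroup. Corollary 5 finishes the proof. ∎

**Remark.** After its $k$ zero coordinates are removed, the representation in [5, Sec. IV] is the canonical one. Taking $C=\{\pm1\}$ recovers the exact uniqueness statements of [7] and [8].

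**Corollary 9.** Let $G=G_1\boxtimes\dots\boxtimes G_m$, where $m\ge1$ and each $G_l$ is a graph from Theorem 7 or 8, of order $n_l$ and degree $k_l$. Every optimal channel for $G$ has output dimension at least $\prod_l(n_l-k_l)$. Up to a unitary, the only one of that dimension is the tensor product of the channels $j\mapsto|u_j\rangle\langle u_j|$ given by the canonical representations. Deleting any edge of $G$ raises $\vartheta(G)$.

*Proof.* The pair $(\bigotimes_lf_l,\bigotimes_lg_l)$ lies in $\mathcal F(G)\times\mathcal F(\overline G)$ and satisfies (4) and (R1). Closed neighborhoods in $G$ are products of closed neighborhoods. Tensor products of linearly independent families are linearly independent, so (R2) holds too. Apply parts 1 and 2 of Corollary 5. ∎

## V. Arithmetic of the Lovász Number

We return to prime order, with $\zeta=e^{2\pi\mathrm i/p}$ and $\varpi=\zeta-1$. The $p$-adic valuation, normalized by $\nu_p(p)=1$, has a unique extension to $\mathbb Q(\zeta)$, and $\nu_p(\varpi)=1/(p-1)$. The ring $\mathcal O=\{x\in\mathbb Q(\zeta):\nu_p(x)\ge0\}$ has maximal ideal $\varpi\mathcal O$ and residue field $\mathbb F_p$ [19]. All congruences in this section are in $\mathcal O$ modulo $\varpi$.

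**Theorem 10.** Let $G=X(\mathbb Z_p,C)$ be nontrivial, of prime order $p$ and degree $k$. Let $(f,g)$ be its optimal pair and $Z$ the zero set of $\hat f$. Then $f$ and $\varpi^{-k}\hat f$ take values in $\mathcal O$, and
$$f(j)\equiv\prod_{t\in\overline C}\Big(1-\frac jt\Big),\qquad\frac{\hat f(\xi)}{\varpi^k}\equiv\frac1{k!}\prod_{s\in C}s\;\prod_{z\in Z}(\xi-z)\tag{11}$$
for all $j,\xi\in\mathbb Z_p$. Consequently $\vartheta(G)\in\mathbb Q(\cos\frac{2\pi}p)$ and
$$\nu_p(\vartheta(G))=1-\frac k{p-1}.$$

*Proof.* By Theorem 7, $|Z|=k$. By Chebotarëv's theorem, the linear equations $f(0)=1$ and $\hat f|_Z=0$ determine $f$ on $C$. So $f$ takes values in $\mathbb Q(\zeta)$. Choose $\gamma\in\mathbb Q(\zeta)$ so that $h=\gamma f$ takes values in $\mathcal O$ and at least one value is a unit.

The polynomial $\sum_{j=0}^{p-1}h(j)x^j$ takes the value $\hat h(\xi)$ at $x=\zeta^\xi$. Hence
$$\sum_{j=0}^{p-1}h(j)x^j=Q(x)\prod_{z\in Z}(x-\zeta^z),\tag{12}$$
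and $Q\in\mathcal O[x]$ because the product is monic. Modulo $\varpi$, the right side is $Q(x)(x-1)^k$. Expanding both sides in powers of $x-1$ gives
$$\sum_jh(j)\binom jr\equiv0\quad(0\le r<k),\qquad\sum_jh(j)\binom jk\equiv Q(1).$$
For $r\le k<p$, the expression $\binom yr$ is a polynomial over $\mathbb F_p$ of degree $r$ with leading coefficient $1/r!$. Therefore
$$\sum_{s\in C_0}h(s)\phi(s)\equiv k!\,Q(1)\quad\text{for every monic }\phi\in\mathbb F_p[y]\text{ of degree }k.$$

Let $\Phi(y)=\prod_{s\in C_0}(y-s)\in\mathbb F_p[y]$. Taking $\phi(y)=\Phi(y)/(y-s)$ gives
$$h(s)\,\Phi'(s)\equiv k!\,Q(1)\quad\text{for every }s\in C_0.\tag{13}$$
Each $\Phi'(s)$ is nonzero, and some $h(s)$ is a unit. So $Q(1)$ is a unit, and then $h(s)$ is a unit for every $s\in C_0$. In particular $\gamma=h(0)$ is a unit, and we may take $\gamma=1$ and $h=f$.

Let $\Psi(y)=\prod_{t\in\overline C}(y-t)$. Differentiating $\Phi\Psi=y^p-y$ gives $\Phi'(s)\Psi(s)=-1$ for $s\in C_0$. By (13),
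$$f(s)\equiv\Phi'(0)/\Phi'(s)=\Psi(s)/\Psi(0).$$
This is the first congruence in (11) on $C_0$. On $\overline C$ both of its sides vanish.

Since $C=-C$, we have $\Phi'(0)=\prod_{s\in C}s$. So (13) at $s=0$ gives $Q(1)\equiv\frac1{k!}\prod_{s\in C}s$. Now put $x=\zeta^\xi$ in (12). The second congruence follows from
$$Q(\zeta^\xi)\equiv Q(1),\qquad(\zeta^\xi-\zeta^z)/\varpi\equiv\xi-z.$$

Finally, $0\notin Z$ because $\hat f(0)>0$. So $\varpi^{-k}\hat f(0)$ is a unit and $\nu_p(\hat f(0))=k/(p-1)$. The real number $\vartheta(G)=p/\hat f(0)$ therefore has the stated field and valuation. ∎

**Corollary 11.** Let $G$ be a nontrivial circulant graph of prime order $p$ and degree $k$.

1. The degree of $\vartheta(G)$ over $\mathbb Q$ divides $(p-1)/2$ and is a multiple of $(p-1)/\gcd(k,p-1)$. In particular, $\vartheta(G)$ is irrational.
2. Among such graphs, the number $\vartheta(G)$ determines $p$ and $k$.
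3. If $\vartheta(G)^m$ is rational for some $m\ge1$, then $m$ is even, $k=(p-1)/2$, and $\vartheta(G)$ is a rational multiple of $\sqrt p$.

*Proof.* 1) The degree $D$ divides $[\mathbb Q(\cos\frac{2\pi}p):\mathbb Q]=(p-1)/2$. The $D$ conjugates of $\vartheta$ have equal valuations, because the extension of $\nu_p$ is unique. Their product is rational, so $Dk/(p-1)$ is an integer. Since $0<k<p-1$, we get $D>1$.

2) Cyclotomic fields of distinct prime conductors meet in $\mathbb Q$. So the irrational number $\vartheta$ determines $p$, and its valuation determines $k$.

3) The conjugates of $\vartheta$ are real and have the same $m$th power, so they equal $\pm\vartheta$. Thus $\vartheta^2$ is rational, and $m$ is even by part 1. Now $2\nu_p(\vartheta)$ is an integer strictly between $0$ and $2$, so $k=(p-1)/2$. Since $k$ is even, $p$ is $1$ modulo $4$, and the only quadratic subfield of $\mathbb Q(\zeta)$ is $\mathbb Q(\sqrt p)$. Hence $\vartheta\in\mathbb Q\sqrt p$. ∎

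**Example 1.** The Lovász numbers of the heptagon and its complement are $3.3176\ldots$ and $2.1099\ldots$. Their minimal polynomials are
$$x^3+7x^2-49x+49\qquad\text{and}\qquad x^3-7x^2+7x+7.$$
The constant terms show the valuations $2/3$ and $1/3$, as required for $k=2$ and $k=4$.

**Example 2.** For the Paley graph, $C$ consists of the quadratic residues, $Z$ consists of the nonresidues, and $\hat f(0)=\sqrt p$. By Wilson's theorem, (11) becomes $\sqrt p/\varpi^k\equiv-1/k!$ with $k=(p-1)/2$. This is Stickelberger's congruence for the quadratic Gauss sum. Theorem 10 extends it from the Paley graph to every nontrivial connection set.

**Remark.** The Delsarte–Schrijver bound $\vartheta'(G)$ [17] is the maximum of $\hat g(0)$ over the *nonnegative* $g\in\mathcal F(\overline G)$. It is also irrational for nontrivial circulants of prime order. Let $g$ be a maximizer, and let $C^+\supseteq C$ be its zero set. Then $g$ also solves the program (3) for $\vartheta(X(\mathbb Z_p,C^+))$, since a small step toward a better solution would keep $g$ nonnegative. That graph is not complete, because $\vartheta'(G)\ge\alpha(G)\ge2$. So Corollary 11 applies to it.

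## VI. Codes Attaining the Lovász Bound

### A. Finite Block Length

**Corollary 12.** Let $G$ be a nontrivial circulant graph of prime order $p$ and degree $k$, and let $\mathcal N$ be an optimal channel for $G$. Suppose that $m$ is odd or that $k\ne(p-1)/2$.

1. We have $\alpha(G^{\boxtimes m})<\vartheta(G)^m$. Every QNSC-assisted zero-error code for $\mathcal N^{\otimes m}$ also has fewer than $\vartheta(G)^m$ messages.
2. Following $\mathcal N^{\otimes m}$ by any fixed measurement with finitely many outcomes strictly lowers its capacity $C_{0,\mathrm{NS}}$.

*Proof.* By Corollary 11, $\vartheta^m$ is irrational. The quantities in part 1 are integers bounded by $\vartheta^m$.

A measurement can be absorbed into the QNSC, so it cannot raise the capacity above $\log\vartheta^m$. The measured channel is classical, and for a classical channel (2) is a linear program with coefficients $0$ and $1$, as in [3]. Its value is rational, and therefore less than $\vartheta^m$. ∎

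The hypothesis holds for every $m$ when $p\equiv3\pmod4$.

**Remark.** Theorem 10 explains the bound of [13], [14] for linear codes. If a subspace $L\subseteq\mathbb F_p^m$ is independent in $G^{\boxtimes m}$, Poisson summation gives
$$1=\sum_{w\in L}\prod_lf(w_l)=\frac{|L|}{p^m}\sum_{\xi\in L^\perp}\prod_l\hat f(\xi_l).$$
Over the reals all terms on the right are nonnegative, and we get $|L|\le\vartheta^m$. By (11), no term has smaller valuation than the term $\xi=0$, and we get $\nu_p(|L|)\le\nu_p(\vartheta^m)$. The latter is their inequality $\dim L\le m(1-\frac k{p-1})$.

Guruswami and Riazanov [14] expect the two bounds to coincide rarely. By Corollary 11, for nontrivial graphs of prime order they can coincide only when $k=(p-1)/2$.

### B. Equality in a Strong Product

Acín *et al.* [20] showed that the inequality $\alpha(G\boxtimes H)\le\vartheta(G)\vartheta(H)$ becomes asymptotically tight for a suitable sequence of graphs $H$. For circulants of prime order we can describe all cases of exact equality.

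**Theorem 13.** Let $G$ be a nontrivial circulant graph of prime order $p$, and let $H$ be any graph with at least one vertex. Then $\alpha(G\boxtimes H)=\vartheta(G)\vartheta(H)$ if and only if there is an integer $r\ge1$ such that

1. $\vartheta(H)=r\,\vartheta(\overline G)$, and
2. some induced subgraph of $H$ on $rp$ vertices has a homomorphism to $\overline G$.

If $H$ has at most $p$ vertices, equality holds if and only if $H\cong\overline G$. In particular, $\alpha(G\boxtimes G)=\vartheta(G)^2$ if and only if $G$ is self-complementary.

*Proof.* Given a homomorphism $\phi$ as in condition 2, the pairs $(\phi(w),w)$ form an independent set of size $rp$. By condition 1 and (L3), this size is $\vartheta(G)\vartheta(H)$.

Conversely, let $I$ be an independent set of size $\vartheta(G)\vartheta(H)$, and put $I_a=\{w:(a,w)\in I\}$ for $a\in\mathbb Z_p$. Choose a rank-one OOR $\{|x_w\rangle\}$ of $H$ with a pure handle $|\psi\rangle$, and set
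$$P_a=\sum_{w\in I_a}|x_w\rangle\langle x_w|.$$
Each $I_a$ is independent in $H$, so $P_a$ is a projector. If $a$ and $b$ are adjacent in $G$, then $I_a$ and $I_b$ are disjoint and no edge joins them, so $P_aP_b=0$. Thus $\{P_a\}$ is an orthonormal representation of $\overline G$. It satisfies
$$\sum_a\langle\psi|P_a|\psi\rangle\ge\frac{|I|}{\vartheta(H)}=\frac p{\vartheta(\overline G)}.\tag{14}$$

Let $(f,g)$ be the optimal pair of $G$. By Theorem 7, we may apply Theorem 4 to $\overline G$ and $(g,f)$. This gives
$$\langle\psi|P_a|\psi\rangle=1/\vartheta(\overline G),\qquad P_aP_b|\psi\rangle=g(b-a)P_a|\psi\rangle.\tag{15}$$
So (14) is an equality, and $|\langle\psi|x_w\rangle|^2=1/\vartheta(H)$ for every $w$ in some $I_a$. Hence every $I_a$ has exactly $r=\vartheta(H)/\vartheta(\overline G)$ elements. This proves condition 1.

The sets $I_a$ are pairwise disjoint. Indeed, suppose $w\in I_a\cap I_b$ with $a\ne b$. Applying $\langle x_w|$ to the second identity in (15) gives $g(b-a)=1$. Then $|v_j\rangle=|v_{j+b-a}\rangle$ for all $j$. Since $p$ is prime, all the $|v_j\rangle$ coincide, which contradicts $g|_C=0$.

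The union of the $I_a$ therefore has $rp$ elements, and we can define $\phi(w)=a$ for $w\in I_a$. Independence of $I$ says that $\phi$ sends adjacent vertices of $H$ to adjacent vertices of $\overline G$. This proves condition 2.

If $H$ has at most $p$ vertices, then $r=1$ and $\phi$ is a bijection. So $H$ is isomorphic to a spanning subgraph of $\overline G$ with the same Lovász number. Since $\overline G$ is essential, $H\cong\overline G$. Conversely, $\overline G$ satisfies both conditions with $r=1$. ∎

## VII. Discussion

All nontrivial circulants of prime order are essential, and so are the non-complete cyclotomic circulants of Lai and Duan. Each has a unique optimal channel of least output dimension. For prime order, the valuation of the Lovász number records the edge density, and this prevents finite codes from attaining the bound unless the density is $1/2$.

The case of density $1/2$ is settled here only for length two and for odd lengths. We do not know whether a nontrivial circulant of prime order that is not self-complementary can satisfy $\alpha(G^{\boxtimes m})=\vartheta(G)^m$ for an even $m\ge4$. Its Lovász number would have to be an integer multiple of $\sqrt p$.

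Our strict inequalities hold at each fixed length and give no gap in the limit. In particular, they do not decide whether the Shannon capacity of the heptagon equals its Lovász number.

For composite order, Definition 3 and Corollary 5 give a sufficient condition for a circulant to be essential. A classification remains open, even for order $p^2$.
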